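# Representative Arm Identification: The minimax sample complexity for any number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the representative arm identification (RAI) problem, the $N$ arms of a bandit are ranked by mean reward and cut into clusters of given sizes. The learner must return a prescribed number of arms from each cluster. We determine the worst-case sample complexity of this problem with tolerance $\epsilon$ and error probability $\delta$, up to universal constants. The result holds for any number of clusters, any quotas, and any requested clusters of size at most $N/2$. It covers both expected sample complexity and a fixed budget, and it extends to overlapping clusters. Apart from verifying the returned arms, a whole task costs no more than its hardest cluster. Clusters in the interior of the ranking carry a counting cost that is absent from top-$K$ problems. Our main tool is an optimal procedure that estimates any collection of quantiles of the arm means at the cost of the hardest one.

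## 1 Introduction

In a stochastic multi-armed bandit, a learner sequentially pulls arms with unknown reward distributions. In pure exploration, the aim is to answer a question about the mean rewards using few pulls. A basic measure of the difficulty of such a question is its worst-case sample complexity with tolerance $\epsilon$ and error probability $\delta$. With $N$ arms, this is of order $N\epsilon^{-2}\ln(1/\delta)$ for the best arm [2, 3], and $N\epsilon^{-2}\ln(K/\delta)$ for the top $K\le N/2$ arms [4, 5].

Gharat, Yadav, Karamchandani and Nair [1] introduced RAI as a common generalization of these problems and of coarse and full ranking. Their upper and lower bounds, stated through a bottleneck gap between means, can differ by a factor of $N$. They ask for a tighter bound that remains interpretable, since the general bound of [6] is an optimization problem. In particular, their bounds leave open how the number, sizes, positions and quotas of the clusters govern the cost. We settle the worst-case form of this question.

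The closest earlier results concern a single cluster or a single threshold. For $M$ out of the top $K$ arms, lower bounds and algorithms that do not match them appear in [7, 8]. For one arm from a top quantile of an infinite population, Gong and Sellke [9] come within a logarithm of the optimal expected cost. Building on [10], they also show that a fixed budget costs an extra factor $(\ln\ln(1/\delta))^2$ as $\delta\to0$. Lee and Valiant [11] optimally estimate the fraction of positive coins in an infinite population whose biases are separated from a known threshold. Exact counting with noisy queries is treated in [12, 13], and approximate selection of one element by noisy comparisons in [14].

Our result is as follows. Let cluster $i$ have size $c_i$ and quota $r_i$, and let $b_i$ arms lie between it and the nearer end of the ranking. Put $s_i=c_i-r_i+1$, $R=\sum_i r_i$ and $L=\ln(1/\delta)$. Then the minimax expected sample complexity is of order

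$$\frac1{\epsilon^2}\left(N\max_{i:\,r_i\ge1}\left[\ln\Big(1+\frac{r_i}{s_i}\Big)+\ln\Big(1+\frac{b_iL}{c_i^2}\Big)+\frac L{s_i}\right]+R\ln\frac R\delta\right).$$

A fixed budget adds a term of order $\epsilon^{-2}L\ln^2\min\{L,N\}$.

The main new features are the term involving $b_i$ and the maximum over clusters, which comes without any union-bound penalty. For example, one representative from *each* of $m$ equal clusters costs the same, up to a constant, as one representative of the central cluster.

## 2 Problem Formulation

There are $N\ge2$ arms. Arm $a$ has an unknown mean $\mu_a\in[0,1]$. Its rewards $X$ are independent and $\frac12$-subGaussian, meaning that $\mathbb E e^{\lambda(X-\mu_a)}\le e^{\lambda^2/8}$ for all $\lambda$. We rank the means as $\mu_{(1)}\ge\dots\ge\mu_{(N)}$, breaking ties in a fixed way.

A *window* is an interval of ranks $W=\{j',\dots,j\}$. A number $x$ is *$\epsilon$-close* to $W$ if
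$$\mu_{(j)}-\epsilon\le x\le\mu_{(j')}+\epsilon .$$
A *task* is a list of windows $W_1,\dots,W_R$ from which distinct ranks can be chosen. The learner must return distinct arms $a_1,\dots,a_R$, and is correct if each $\mu_{a_j}$ is $\epsilon$-close to $W_j$.

RAI is the case in which the ranks are cut into clusters of sizes $c_1,\dots,c_m$ and cluster $i$ is listed $r_i$ times. If adjacent clusters are separated by more than $\epsilon$, a correct output is exactly correct in the sense of [1]. We do not assume any separation.

An algorithm is $(\epsilon,\delta)$-probably correct if, on every instance, it stops and is correct with probability at least $1-\delta$. Among such algorithms, let $T_{\rm exp}$ be the optimal worst-case expected number of pulls. Let $T_{\rm max}$ be the optimal deterministic bound on the number of pulls.

Throughout, $\epsilon\le1/6$, $\delta\le1/100$ and $L=\ln(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

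## 3 Lower Bound

We first define the quantities that determine the cost of a task.

**Definition 1 (Demand, slack and depth).** Let $I=\{j',\dots,j\}$ be an interval of ranks, of size $c$. Its *demand* $r$ is the number of listed windows contained in $I$. Its *slack* is $s=c-r+1\ge1$, and its *depth* is $b=\min\{j'-1,N-j\}$. We write $r(I)$, $s(I)$ and so on when needed.

**Definition 2 (Bottleneck).** Put
$$\phi(I)=\ln\Big(1+\frac rs\Big)+\ln\Big(1+\frac{bL}{c^2}\Big)+\frac Ls,\qquad \Phi=\max_{I:\,r(I)\ge1}\phi(I),\qquad H=N\Phi+R\ln\frac R\delta .$$

The first term of $\phi$ pays for finding enough members of $I$. The second pays for counting the arms that lie beyond $I$. The third pays for ruling out that $s$ arms have been misjudged.

For RAI it is enough to look at single clusters, so $H/\epsilon^2$ has the order of the expression in the introduction.

**Lemma 1.** *For an RAI task, let $\Phi_0$ be the largest value of $\phi$ on a requested cluster. Then $\Phi_0\le\Phi\le7\Phi_0$.*

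**Theorem 1.** *For every task whose windows have size at most $N/2$,*
$$T_{\rm exp}\gtrsim\frac H{\epsilon^2},\qquad T_{\rm max}\gtrsim\frac{H+L\ln^2\min\{L,N\}}{\epsilon^2}.$$
*This holds even if all arms are Gaussian with variance $1/4$.*

All proofs are in Appendix A. The size restriction corresponds to the usual assumption $K\le N/2$. Some restriction is necessary, because a random guess serves a single window of size $(1-\delta)N$.

For a single top cluster, the first bound follows from [7, 8]. The new counting term interpolates between the rate of [11], when $bL\ll c^2$, and that of [12], when $c=1$. Its proof reveals extra information to the learner, in the spirit of [12, 13]. The fixed-budget term is a finite-armed version of the bound in [9], and uses their idea of rewards that slowly decline.

## 4 Algorithms

Our algorithm first estimates where each window lies on the reward axis, and then selects arms. This two-phase outline is used for a single top cluster in [8, 9]. In each procedure, $D$ is a sufficiently large universal constant.

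**Locating all windows at once**

For a window $I$ of size $c$ and depth $b$, let
$$\kappa(I)=\ln(1+bL/c^2)+L/c .$$

**Theorem 2.** *For any family $\mathcal Q$ of windows there is an algorithm that, with probability at least $1-\delta/2$, outputs for every $I\in\mathcal Q$ a number that is $\epsilon$-close to $I$. It always makes $\lesssim N\epsilon^{-2}\max_{I\in\mathcal Q}\kappa(I)$ pulls. This order is optimal for every $\mathcal Q$, even in expectation.*

The core of this result is Algorithm 1. It estimates $n(x)=|\{a:\mu_a\ge x\}|$ to within $d$, for all $x$ at once, as long as the count is at most $k$. Its failure probability is at most $e^{-\Lambda}$, and its cost is governed by
$$\psi=\psi(k,d,\Lambda)=\ln(1+k\Lambda/d^2)+\Lambda/d .$$

An *$(\alpha,u)$-reading* of an arm is a fresh estimate that is within $\alpha$ of its mean with probability at least $1-e^{-u}$. When it is not within $\alpha$, we say that it *errs*. For $u\ge1$, the average of $\lceil u/\alpha^2\rceil$ pulls is such a reading.

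> **Algorithm 1: Count$(k,d,\Lambda)$**
>
> 1. Set $t=D(1+\psi)$, $h=\lfloor\log_2(N/k)\rfloor$ and $G=\lfloor4\ln(k/d)/t\rfloor$. Set $\alpha_g=\epsilon/(4(g+1)^2)$, $\rho_0=0$ and $\rho_g=\rho_{g-1}+\alpha_{g-1}+\alpha_g$.
> 2. Let $S_0=A_0$ be the set of all arms. For $1\le g\le G$, form $S_g$ by keeping each arm of $S_{g-1}$ independently with probability $1/2$, and abort if $|S_g|>2^{1-g}N$. Let $S_g=\emptyset$ for $g>G$.
> 3. For each level $g=0,\dots,\max\{h,G\}$:
>    - If $g\ge1$, let $A_g$ consist of $S_g$ and, when $g\le h$, the $\lceil2^{1-g}N\rceil$ arms of $A_{g-1}$ with the largest $Y_{g-1}$.
>    - Take an $(\alpha_g,t(g+1))$-reading $X_g(a)$ of each $a\in A_g$.
>    - Set $Y_g(a)=Y_{g-1}(a)$ if $g\ge1$ and $|Y_{g-1}(a)-X_g(a)|\le\rho_g$. Otherwise set $Y_g(a)=X_g(a)$.
> 4. Call $x$ *crowded* if, for some $1\le g\le h$, more than $2^{1-g}N$ arms of $A_{g-1}$ have $Y_{g-1}\ge x$. Let $\chi_g(a,x)$ be the indicator that $Y_l(a)\ge x$ for all $g\le l\le\max\{g,h\}$.
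> 5. Output $\hat n(x)=k$ for crowded $x$, and $\hat n(x)=\min\{Z(x),k\}$ otherwise, where
> $$Z(x)=\sum_a\chi_0(a,x)+\sum_{g=1}^G2^g\sum_{a\in S_g}\big(\chi_g(a,x)-\chi_{g-1}(a,x)\big).$$

The promotion of the best arms follows median elimination [2]. The reweighted telescoping sum is the debiasing device of multilevel Monte Carlo [15]. The lazy update of $Y_g$ allows us to combine the two with no separation between the means. An estimate changes only when a reading errs, so even arms lying exactly at a threshold contribute very little variance.

We run Count on dyadic scales of rank. A union bound over these scales would lose a factor of up to $\ln\ln N$. We avoid this loss as follows. A scale on which the means hardly vary can be skipped. Every other scale moves the remaining top arms further from the bulk, which makes the bulk cheaper to discard.

**Selecting the representatives**

Algorithm 2 maintains an assignment of accepted arms to windows. Each window holds at most one arm, and that arm must be *compatible* with it, as defined in line 4.

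A window is *open* if it starts a chain of distinct windows that ends at an empty one, with each earlier window holding an arm compatible with the next. In particular, empty windows are open. Shifting arms along the chain vacates its first window.

> **Algorithm 2: Select**
>
> 1. For each $j$, let $w_j=\lceil\frac18\min_{I\supseteq W_j}s(I)\rceil$. Apply Theorem 2 to the family consisting of the first $w_j$ ranks and the last $w_j$ ranks of every $W_j$. Call the answers $z_j^+$ and $z_j^-$, and set $\Gamma_j=[z_j^--\epsilon,\,z_j^++\epsilon]$.
> 2. Set $p=\min\{1,D\Phi\}$, $t=D(1+\Phi)$ and $t_g=2^gt$. Let $J\ge0$ be the least integer with $t_J\ge\ln(pN/\delta)$. Set $\alpha_g=\epsilon\big((g+1)^{-2}+(J+1)^{-1}\big)$, $\rho_0=\alpha_0$ and $\rho_g=\rho_{g-1}+\alpha_{g-1}+\alpha_g$.
> 3. Go through the arms, examining each independently with probability $p$. To examine an arm, let $U$ be the union of the $\Gamma_j$ over the open windows. At stages $g=0,\dots,J$, let $X_g$ be the average of $\lceil t_g/\epsilon^2\rceil$ fresh pulls. Reject the arm as soon as $\operatorname{dist}(X_g,U)>\rho_g$.
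> 4. If the arm passes all stages, declare it compatible with every $W_j$ such that $\operatorname{dist}(X_J,\Gamma_j)\le\rho_J$. Vacate a compatible open window and assign the arm to it.
> 5. Return the final assignment, filling any empty windows with unused arms.

The slowly relaxing rejection threshold comes from [9, 10].

**Theorem 3.** *For every task, Algorithm 2 run with $\epsilon/9$ in place of $\epsilon$ is $(\epsilon,\delta)$-probably correct and makes $\lesssim H/\epsilon^2$ pulls in expectation. It remains $(\epsilon,\delta)$-probably correct when cut off after $C\epsilon^{-2}(H+L\ln^2\min\{L,N\})$ pulls, for a universal constant $C$. Hence, if all windows have size at most $N/2$,*
$$T_{\rm exp}\asymp\frac H{\epsilon^2},\qquad T_{\rm max}\asymp\frac{H+L\ln^2\min\{L,N\}}{\epsilon^2}.$$

## 5 Case Studies

Table 1 evaluates the formula on several tasks, with all requested clusters of size at most $N/2$. The first two rows recover the classical results.

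**Table 1: Minimax sample complexity of special cases of RAI**

| Task | Order of $\epsilon^2T_{\rm exp}$ |
|---|---|
| Best arm | $NL$ |
| Top $K$ arms | $N\ln(K/\delta)$ |
| $M$ out of the top $K$ | $N\ln\frac{K+1}{K-M+1}+\frac{NL}{K-M+1}+M\ln\frac M\delta$ |
| One arm from a cluster of size $c$ and depth $b$ | $N\ln(1+bL/c^2)+NL/c$ |
| One arm from each of $m$ equal clusters | $N\ln(1+m^2L/N)+mL$ |
| Coarse or full ranking | $N\ln(N/\delta)$ |

Consider the fifth row at constant $\delta$. The entry is of order $m^2$ for $m\le\sqrt N$, independently of $N$. In contrast, the algorithms of [1] pull every arm. For $m\ge\sqrt N$, the entry is $N\ln(1+m^2/N)$. Thus one representative from each of $N^{0.51}$ clusters is already as expensive as a full ranking.

## 6 Conclusion

We have determined the minimax sample complexity of RAI, and of its extension to overlapping windows, in expectation and under a fixed budget. Two questions are not addressed here.

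1. Our constants are large. It would be useful to find a practical algorithm with the same guarantees.
2. Algorithm 2 is fully sequential. For the federated version proposed in [1], one would like to know how few rounds suffice to attain $H/\epsilon^2$ with many clusters.

## A Proof of Theorems

We use the following standard concentration inequalities.

- **Hoeffding.** The average of $n$ pulls is more than $\alpha$ from the mean with probability at most $2e^{-2n\alpha^2}$.
- **Chernoff.** Let $X$ be a sum of independent indicators with $\mathbb EX\le M$. Then $\mathbb P(X>2M)\le e^{-M/3}$, $\mathbb P(X\ge y)\le(eM/y)^y$, and $\mathbb Ee^{\lambda X}\le\exp(e^\lambda M)$.
- **Maximal Bernstein** [16]. Consider independent centered variables bounded by $\beta$ in absolute value, with total variance at most $v$. With probability at least $1-2e^{-u}$, all their partial sums have absolute value at most $\sqrt{2vu}+\beta u$.

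We often use $\ln(1+uv)\le u\ln(1+v)$ for $u\ge1$, and $\ln(1+u+v)\le\ln(1+u)+\ln(1+v)$. The latter gives $\psi(b+c,c,L)\le2\kappa(I)$ for every interval $I$. If $r\ge1$, then $1\le c/s\le1+r/s$, and so
$$\psi(b+c,s,L)\le2\ln\frac cs+\ln\Big(1+\frac{bL}{c^2}\Big)+\frac Lc+\frac Ls\le2\phi(I).\tag{1}$$

**Proof of Lemma 1.** The first inequality is immediate. For the second, let $r(I)\ge1$, and let $i$ range over the requested clusters inside $I$. Then $s(I)\ge1+\sum_i(s_i-1)$, $c(I)\ge c_i$ and $b(I)\le b_i$. So the last two terms of $\phi(I)$ sum to at most $\Phi_0$.

Let $x=\max_ir_i/s_i$. Let $k$ be the largest $b_i+c_i$ among clusters with $s_i=1$, or $0$ if there are none. The clusters with $s_i\ge2$ have total quota at most $2x\,s(I)$. Those with $s_i=1$ lie within the first or last $k$ ranks, so their total quota is at most $2k$. By (1), $\ln(1+k)\le2\Phi_0$. Hence the first term of $\phi(I)$ is at most $\ln(1+2x+2k)\le6\Phi_0$. ∎

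### A.1 Proof of Theorem 1

All arms here are Gaussian with variance $1/4$, and $\Delta=3\epsilon\le1/2$. Let $\tau$ be the worst-case expected number of pulls of the algorithm under consideration.

Let $\mu$ be a random instance, and obtain $\mu'$ by moving a random set of means by $\Delta$. Suppose that, given $\mu$, each arm is moved with probability at most $\theta$. Write $\mathbb P$ and $\mathbb P'$ for the joint laws of the pair $(\mu,\mu')$ and of a run on $\mu$ or on $\mu'$, respectively. The change-of-measure inequality [17, Lemma 1] and convexity give, for every event $E$,
$$\operatorname{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le2\Delta^2\theta\tau.\tag{2}$$
Here $\operatorname{kl}(p,q)$ is the binary relative entropy. It is at least each of $p\ln(1/q)-\ln2$, $\;p\ln(p/(eq))$ and $(\sqrt p-\sqrt q)^2$.

We begin with the counting term. Consider arms that are *low* (mean $0$) or *high* (mean $\Delta$). An *$(N,b,c)$-test* says "few" if at most $b$ arms are high and "many" if at least $b+c$ are high, with error probability at most $\delta^2$.

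**Lemma 2.** *If $b\le N/2$ and $b+c\le N$, every $(N,b,c)$-test has $\Delta^2\tau\gtrsim N\big(\ln(1+bL/c^2)+L/c\big)$.*

**Proof.** Start with $b$ high arms and raise $c$ uniformly chosen low arms. Then (2), with $\theta\le2c/N$, gives $\Delta^2\tau\gtrsim NL/c$.

Put $x=bL/c^2$, $M=\min\{b/c,x\}$ and $C_0=10^7$. We claim that
$$M\ge C_0\quad\Longrightarrow\quad\Delta^2\tau\gtrsim N\ln M.\tag{3}$$

*Hidden arms.* Let $\mathbb P_j$ be the law with a uniformly random set of $j$ high arms. Put $n=\lceil80\tau/N\rceil$ and $\omega=e^{-2n\Delta^2}$. Draw the first $n$ rewards of every arm in advance. Let $f_0$ and $f_\Delta$ be their joint densities for a low and a high arm. Wherever these rewards have a nonnegative sum, $f_\Delta\ge\omega f_0$.

Mark every low arm with a nonnegative sum. Mark a high arm with a nonnegative sum with probability $\omega f_0/f_\Delta$. For marked arms, the density of a high arm is then exactly $\omega$ times that of a low arm. Call an arm *hidden* if it is marked and the test pulls it at most $n$ times.

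Let the *record* consist of the test's random seed, all rewards drawn, the marks, and the types of the arms that are not hidden. A record with $h$ hidden arms and $v$ other high arms has density under $\mathbb P_j$ equal to
$$f(j)=\binom h{j-v}\omega^{j-v}\Big/\binom Nj$$
times a factor independent of $j$. Put $z=b-v$ and $y=h-z$. Under $\mathbb P_b$, these are the numbers of hidden high and hidden low arms.

Let $E$ be the event that the test says "few", that $y\ge N/8$, and that $f(b+1)$ and $f(b-c)$ are both at most $10f(b)$. Under $\mathbb P_b$:

- At least $N/4$ low arms are marked, with probability at least $1/2$.
- At most $N/8$ arms are pulled more than $n$ times, with probability at least $0.9$, by Markov's inequality.
- Each likelihood ratio condition holds with probability at least $0.9$, again by Markov's inequality.

Therefore $\mathbb P_b(E)\ge0.2-\delta^2\ge0.1$.

*The likelihood ratio.* On $E$ we have
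$$10\ge\frac{f(b+1)}{f(b)}=\frac{\omega y(b+1)}{(z+1)(N-b)},$$
so $z+1\ge\omega b/80$. Suppose that $\omega b\ge400c$. Then $y,z\ge\omega b/100\ge4c$ on $E$. Since $\binom Nb^2\ge\binom N{b+c}\binom N{b-c}$,
$$\frac{f(b+c)f(b-c)}{f(b)^2}\ge\prod_{i=1}^c\frac{z-i+1}{z+i}\cdot\frac{y-i+1}{y+i}\ge\exp\Big(-\frac{800c^2}{\omega b}\Big).$$
It follows that $\delta^2\ge\mathbb P_{b+c}(E)\ge0.01\exp(-800c^2/(\omega b))$. As $\delta\le0.01$, this gives $L\le800c^2/(\omega b)$.

So, whether or not $\omega b\ge400c$, we have $1/\omega\ge M/800$. Since $\ln(1/\omega)\le160\Delta^2\tau/N+1/2$, the claim (3) follows.

*Conclusion.* If $b\le64C_0c$, then $\ln(1+x)\lesssim L/c$ and we are done. So let $b>64C_0c$. If $x\ge C_0$, use (3) together with $\ln(1+x)\le2\ln M+L/c$.

If $x<C_0$, put $\lambda=\lceil32C_0/x\rceil\le c$, and set
$$N'=\lfloor N/\lambda\rfloor,\qquad b'=\lfloor b/\lambda\rfloor\le N'/2,\qquad c'=\lceil c/\lambda\rceil+1.$$
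Given $N'$ arms, simulate $\lambda$ copies of each and add low arms to reach $N$. This turns our test into an $(N',b',c')$-test of no greater cost. We have $b'/c'\ge b/(6c)\ge C_0$ and $b'L/c'^2\ge\lambda x/18\ge C_0$. So (3) gives $\Delta^2\tau\gtrsim N'\gtrsim Nx$. ∎

Now fix an $(\epsilon,\delta)$-probably correct algorithm for the task.

**Claim 1.** *If $r(I)\ge1$ and $c(I)\le N/2$, then $\Delta^2\tau\gtrsim N\phi(I)$.*

**Proof.** Replacing rewards $X$ by $1-X$ if needed, assume $I=\{b+1,\dots,b+c\}$. Then $B=N-b-c\ge N/4$. Let $O$ be the set of $r$ arms returned for the windows inside $I$.

*The counting term.* Suppose all means are in $\{0,\Delta\}$. A correct $O$ consists of low arms if at most $b$ arms are high, and of high arms if at least $b+c$ are high. Pulling one arm of $O$ another $\lesssim L/\Delta^2$ times decides between these cases with error at most $2\delta$. The majority of five repetitions is an $(N,b,c)$-test. By Lemma 2, $\Delta^2\tau+L\gtrsim N\ln(1+bL/c^2)$. The extra $L$ is absorbed by the next bound.

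For the other two terms, place $b$ arms at $2\Delta$, a set $S$ of arms at $\Delta$, and the rest at $0$, uniformly at random. If $|S|\ge c$, correctness requires $O\subseteq S$.

*The term $L/s$.* Take $|S|=r-1$. Raise a uniform $s$-subset $U$ of the $B+s$ arms at $0$, and let $E=\{O\not\subseteq S\cup U\}$. Some arm of $O$ lies outside $S$, so $\mathbb P(E)\ge B/(B+s)\ge1/3$. Also $\mathbb P'(E)\le\delta$. Thus (2), with $\theta\le4s/N$, gives $\Delta^2\tau\gtrsim NL/s$.

*The term $\ln(1+r/s)$.* Take $|S|=c$ and raise one uniform arm $v$ from $0$, so that $\theta=1/B$. Given $\mu'$, the arm $v$ is uniform among the $c+1=r+s$ arms at $\Delta$.

If $r\ge3s$, use $E=\{O\subseteq S\}$, for which $\mathbb P(E)\ge1-\delta$ and $\mathbb P'(E)\le s/(r+s)$. If $r<3s$, use $E=\{O\setminus S=\{v\}\}$, for which $\mathbb P'(E)\ge(1-\delta)r/(r+s)$ and $\mathbb P(E)\le\delta/B\le\mathbb P'(E)/30$. In both cases the left side of (2) is $\gtrsim\ln(1+r/s)$. ∎

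Every window of size at most $N/2$ lies within the first or the last $K=\lfloor3N/4\rfloor$ ranks. By symmetry, assume that $R'\ge R/2$ windows lie within the first $K$.

**Claim 2.** $\Delta^2\tau\gtrsim R\ln(R/\delta)$.

**Proof.** Let $O$ be the set of arms returned for these $R'$ windows. Place $K+1$ uniformly chosen arms at $\Delta$ and the rest at $0$. Lower a uniform high arm $v$ to $0$, so that $\theta=1/(K+1)$. Let $S$ be the set of the other $K$ high arms.

For $E=\{O\setminus S=\{v\}\}$, we have $\mathbb P(E)\ge(1-\delta)R'/(K+1)$ and $\mathbb P'(E)\le\delta/(N-K)$. So (2) gives
$$2\Delta^2\tau\ge(1-\delta)R'\ln\frac R{22\delta}\gtrsim R\ln\frac R\delta.\qquad∎$$

Intervals with $c>N/2$ are covered by Claim 2. For such an interval, $N\ln(1+bL/c^2)\le L$. The other two terms of $N\phi(I)$ sum to at most $4(r+L)$ if $r\le N/4$, and to at most $4r(\ln(1+r)+L)$ otherwise. This proves $T_{\rm exp}\gtrsim H/\epsilon^2$. Since $T_{\rm max}\ge T_{\rm exp}$, the next claim completes the proof of Theorem 1.

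**Claim 3.** *If the algorithm never makes more than $T$ pulls, then $\Delta^2T\gtrsim L\ln^2\min\{L,N\}$.*

**Proof.** Let $n=\min\{N,\lfloor L/6\rfloor\}$. If $n<32$, Claim 2 suffices, so assume $n\ge32$.

Given $n$ arms, simulate $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$ copies of each. Output the arm returned for a fixed window within the first $K$ ranks. If all but at most $n/8$ of the $n$ arms have mean $1$, then the output has mean at least $1-\epsilon$ with probability at least $1-\delta$. Finally, keep pulling the output arm until it has $T$ pulls. At most $2T$ pulls are made in total.

Put $\theta=16T/n$, and let $\ell(u)$ be the least integer $j\ge0$ with $u\le2^j\theta$. Set $J=\ell(T)=\lceil\log_2(n/16)\rceil$ and $\gamma=\Delta/J$. Let $\mathbb Q$ be the law under which the $u$-th reward of each arm is Gaussian with mean $1-\gamma\ell(u)$ and variance $1/4$.

Let $j_a$ be the value of $\ell$ at the final number of pulls of arm $a$. Then $\sum_{a:j_a\ge1}2^{j_a-1}\theta\le2T$, and so $\sum_aj_a\le n/8$. There are at most $4^n$ such vectors. Fix a vector $(j_a)$ whose occurrence $E$ has $\mathbb Q(E)\ge4^{-n}$.

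Let $\mathbb P$ be the ordinary instance with means $1-\gamma j_a$. At most $n/8$ of these means are below $1$. On $E$ the output has mean $1-\Delta$, so $\mathbb P(E)\le\delta$.

The event $E$ depends only on the seed and on the first $\lfloor2^{j_a}\theta\rfloor$ rewards of each arm $a$. On these rewards, the squared distance between the mean vectors of $\mathbb P$ and $\mathbb Q$ is at most
$$\gamma^2\sum_a\sum_{l<j_a}2^l\theta(j_a-l)^2\le6\gamma^2\sum_{a:j_a\ge1}2^{j_a}\theta\le24\gamma^2T.$$
By Cauchy–Schwarz and the second moment of a Gaussian likelihood ratio,
$$16^{-n}\le\mathbb Q(E)^2\le\mathbb P(E)\,e^{96\gamma^2T}\le\delta\, e^{96\gamma^2T}.$$
Since $16^n\le e^{L/2}$, we get $\Delta^2T\ge LJ^2/192$. Finally, $J\gtrsim\ln\min\{L,N\}$. ∎

### A.2 Proof of Theorem 2

Optimality follows from Lemma 2. Comparing a number that is $\epsilon$-close to $I$ with $\Delta/2$, and taking the majority of five runs, gives a test.

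For the upper bound, we first analyse Count, then make it cheaper when most arms are far below the top, and finally combine the scales. Any call that exceeds its stated number of pulls is aborted and returns an arbitrary output.

**Lemma 3.** *Let $k\le N$ be an integer, $0<d\le k$ and $\Lambda\ge1$. Using $\lesssim N\psi/\epsilon^2$ pulls, one can compute a function $\hat n$ such that, with probability at least $1-e^{-\Lambda}$,*
$$\min\{n(x+\epsilon),k\}-d\le\hat n(x)\le n(x-\epsilon)+d\qquad\text{for all }x.\tag{4}$$

**Proof.** Steps 1–3 analyse Algorithm 1. Step 4 adds subsampling for the case of small $\psi$.

*Step 1: Basic properties.* Level $g$ takes $\lesssim2^{-g}N$ readings of $\lesssim t(g+1)^5/\epsilon^2$ pulls each. So the total cost is $\lesssim Nt/\epsilon^2$.

If $x$ is not crowded and $l<h$, every arm of $A_l$ with $Y_l\ge x$ belongs to $A_{l+1}$. So $\chi_g(a,x)$ is known for every $a\in A_g$, and $Z(x)$ can be computed.

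For the analysis, draw independent readings of all arms at all levels. Since $|Y_g-X_g|\le\rho_g$ always holds, we have two facts.

- (i) If $X_g(a)$ does not err, then $|Y_g(a)-\mu_a|\le\rho_g+\alpha_g<\epsilon$.
- (ii) If neither $X_{g-1}(a)$ nor $X_g(a)$ errs, then $Y_g(a)=Y_{g-1}(a)$, and hence $\chi_g(a,\cdot)=\chi_{g-1}(a,\cdot)$.

The choice of $t$ gives
$$t\ge D,\qquad\Lambda/t\le d/D,\qquad k\Lambda/d^2\le e^{t/D}.\tag{5}$$

Let Top be the set of the $k$ best arms. Let $B_g$ consist of the arms in Top that err at some level $\ge g$, together with the other arms that err at some level $\ge\max\{g,h\}$. Define
$$\xi(x)=\sum_{g=1}^G\sum_{a\in B_{g-1}}\big(2^g\mathbf 1\{a\in S_g\}-1\big)\big(\chi_g(a,x)-\chi_{g-1}(a,x)\big).$$

*Step 2: The good event.* It has four parts.

(a) *For $1\le g\le h$, at most $2^{-g}N$ arms err at level $g-1$.* Since $2^{-g}N\ge k$, this fails for a given $g$ with probability at most
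$$(e2^ge^{-tg})^{2^{-g}N}\le e^{-tgk/2}\le e^{-D\Lambda g/2}.$$

(b) *For all $g\ge0$, $|B_g|\le\beta_g:=ke^{-t(g+1)/2}+20\Lambda/t$.* Since $N<2^{h+1}k$,
$$\mathbb E|B_g|\le2ke^{-t(g+1)}+2k(2e^{-t})^{g+1}\le ke^{-3t(g+1)/4}.$$
The exponential moment with $\lambda=t(g+1)/4$ bounds the failure probability by $e^{-5\Lambda(g+1)}$. By the choice of $G$ and (5), we have $\beta_G\le de^{-t/4}+20d/D\le d/2$.

(c) *For all $x$, $|\xi(x)|\le d/2$.* We may assume $G\ge1$. Then $d/k\le e^{-tG/4}$, and (5) gives
$$4^G\Lambda=4^Gd\cdot\frac{k\Lambda}{d^2}\cdot\frac dk\le de^{t/D}(4e^{-t/4})^G\le4de^{t/D-t/4}.\tag{6}$$
Condition on readings that satisfy (b). Each $\chi_g(a,x)$ indicates that $x$ is at most a fixed number depending on $a$ and $g$. So the $g$-th term of $\xi(x)$ is a difference of two partial sums, for two orderings of $B_{g-1}$ that do not depend on $x$. The summands are independent and centered, with absolute value and variance at most $2^g$.

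Apply the maximal Bernstein inequality with $u=5\Lambda g$. Outside probability $4\sum_{g\ge1}e^{-5\Lambda g}$,
$$\sup_x|\xi(x)|\lesssim\sum_{g=1}^G\Big(\sqrt{2^gg\Lambda\beta_{g-1}}+2^gg\Lambda\Big)\lesssim e^{-t/4}\sqrt{k\Lambda}+4^G\Lambda .$$
The constants here do not depend on $D$. By (5) and (6), the supremum is at most $d/2$ for large $D$.

(d) *Line 2 does not abort.* If $G\ge1$, then (6) gives $N\ge d\ge15\cdot4^G\Lambda$. So level $g$ aborts with probability at most $e^{-2^{-g}N/3}\le e^{-5\Lambda g}$.

Together, (a)–(d) fail with probability at most $e^{-\Lambda}/4$.

*Step 3: Correctness on the good event.* Suppressing the argument $x$, write $Z=\sum_av_a+\xi+\zeta$, where
$$v_a=\chi_0(a)+\sum_{g=1}^G\mathbf 1\{a\in B_{g-1}\}\big(\chi_g(a)-\chi_{g-1}(a)\big),\qquad \zeta=\sum_{g=1}^G2^g\!\!\sum_{a\in S_g\setminus B_{g-1}}\!\!\big(\chi_g(a)-\chi_{g-1}(a)\big).$$

First let $a\in\text{Top}\cup B_0$. If $a\notin B_{g-1}$, then $a$ errs at no level $\ge g-1$, so $\chi_g(a)=\chi_{g-1}(a)$ by (ii). Hence $v_a=\chi_G(a)$, and $a$ contributes nothing to $\zeta$.

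Now let $a\notin\text{Top}\cup B_0$. Then $v_a=\chi_0(a)$. The difference $\chi_g(a)-\chi_{g-1}(a)$ is nonnegative for $g\le h$ by definition, and zero for $g>h$ by (ii). So $v_a$ and the contribution of $a$ to $\zeta$ are nonnegative. By (i), both vanish if $\mu_a<x-\epsilon$.

Every arm of $\text{Top}\setminus B_G$ with mean at least $x+\epsilon$ has $\chi_G=1$. Therefore
$$Z(x)\ge\min\{n(x+\epsilon),k\}-|B_G|-d/2,$$
which gives the lower bound in (4).

The upper bound is trivial if $n(x-\epsilon)\ge k$. Otherwise, all arms outside Top have mean below $x-\epsilon$. By (i) and (a), at most $k+2^{-g}N\le2^{1-g}N$ arms have $Y_{g-1}\ge x$, for each $1\le g\le h$. So $x$ is not crowded. Moreover, $Z=\sum_a\chi_G(a)+\xi$. An arm with $\chi_G=1$ and mean below $x-\epsilon$ errs at level $\max\{G,h\}$, and so lies in $B_G$. Thus $Z(x)\le n(x-\epsilon)+d$.

*Step 4: Subsampling.* Put $p=\min\{1,Dk\Lambda/d^2\}$. If $p=1$, then $t\lesssim\psi$ and we are done.

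Otherwise $p\lesssim\psi$ and $pk\ge D\Lambda$. Keep each arm independently with probability $p$, and abort if more than $2pN$ are kept. Pad the sample to $\lceil2pN\rceil$ arms with dummy arms of known mean $0$. Run Count$(\lceil pk\rceil,pd/2,\Lambda)$ on it to get $\hat n'$, and output $\hat n=\min\{\hat n'/p,k\}$. The value of $\psi$ in this call is at most $10/D$. So its $t$ is at most $2D$, and its cost is $\lesssim pN/\epsilon^2$.

Apply the maximal Bernstein inequality to Top in rank order, with $u=5\Lambda$. For every $j\le k$, the number of kept arms among the best $j$ is within $pd/2$ of $pj$. Combining this with (4) for $\hat n'$ gives (4) for $\hat n$. The dummy arms do not affect the upper bound, because $n(x-\epsilon)<k$ forces $x-\epsilon>0$. The additional failure probability is at most $2e^{-5\Lambda}+e^{-D\Lambda/3}$. ∎

In both cases of Step 4, the procedure uses the arms only through independent readings. It takes $\lesssim2^{-g}pN$ readings at level $g$, at most one per kept arm. The value of $t$ it uses satisfies $pt\lesssim\psi$ and $ptk\ge D\Lambda$.

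**Lemma 4.** *Suppose we are also given $y\le\mu_{(k)}$ and $1\le\ell\le1/\epsilon$. Put $\nu=N/\ell^4$. Assume that $k\le\nu$ and that at most $\nu$ arms have mean at least $y-\ell\epsilon$. Then (4) can be achieved for the means $\max\{\mu_a,y\}$, with probability at least $1-2e^{-\Lambda}$, using $\lesssim N\psi/(\ell^{3/2}\epsilon^2)$ pulls.*

**Proof.** We implement an $(\alpha,u)$-reading of $\max\{\mu_a,y\}$ as follows. Take a coarse $(\ell\epsilon/2,\,2u\sqrt\ell)$-reading of $\mu_a$. If it is below $y-\ell\epsilon/2$, return $y$. Otherwise return the larger of $y$ and a fine $(\alpha,2u)$-reading. This errs with probability at most $2e^{-2u}\le e^{-u}$, so Lemma 3 applies.

The coarse readings cost $\lesssim pNt/(\ell^{3/2}\epsilon^2)$ pulls in total. Fine readings are taken only on two kinds of kept arms.

- Arms with mean at least $y-\ell\epsilon$. There are at most $2p\nu$ of these. This is certain if $p=1$, and otherwise fails with probability at most $e^{-D\Lambda/3}$.
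- Arms with a coarse reading that errs. There are at most $p\nu$ of these, except with probability $(2e\ell^4e^{-2t\sqrt\ell})^{p\nu}\le e^{-tp\nu}\le e^{-D\Lambda}$.

So level $g$ takes $\lesssim\min\{2^{-g}pN,p\nu\}\le2^{-g/2}pN/\ell^2$ fine readings. Summed over $g$, these cost $\lesssim pNt/(\ell^2\epsilon^2)$ pulls. ∎

**Combining the scales.** Let $\kappa=\max_{I\in\mathcal Q}\kappa(I)$. By reflection and rescaling, it suffices to find $4\epsilon$-close numbers, with failure probability at most $\delta/4$, for the windows $I=\{j',\dots,j\}$ with $j=b+c$.

Suppose (4) holds with $k\ge j$ and $d\le c/3$. Then $z=\sup\{x:\hat n(x)\ge j-d\}$ is $\epsilon$-close to $I$. Indeed, $x=\mu_{(j)}-\epsilon$ belongs to this set, and every member has $n(x-\epsilon)\ge j-2d>j'-1$. The same holds under Lemma 4, since the floor $y$ leaves the $k$ largest means unchanged.

Let $k_h=\lceil2^{-h}N\rceil$ and $\bar\mu_h=\mu_{(k_h)}$. The *scale* of $I$ is $h=\lfloor\log_2(N/j)\rfloor$, so that $k_{h+1}\le j\le k_h\le2j$. Let $h^*$ be the largest scale that occurs.

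*Pilot estimates.* For $0\le h\le h^*+1$, apply Lemma 3 with parameters $(k_h,\,k_h/6,\,L+5+h^*-h)$ to the window $\{k_{h+1},\dots,k_h\}$. Outside probability $0.03\delta$, this yields numbers
$$q_h\in[\bar\mu_h-\epsilon,\ \bar\mu_{h+1}+\epsilon].$$
The cost is
$$\lesssim\epsilon^{-2}\sum_h2^h(L+5+h^*-h)\lesssim2^{h^*}L/\epsilon^2\le N\kappa/\epsilon^2 .$$
From now on we condition on correct pilot estimates.

*Flat scales.* Call a scale $1\le h\le h^*$ *flat* if $q_{h+1}-q_{h-1}\le3\epsilon$. Every window of such a scale satisfies
$$\mu_{(j)}-\epsilon\le q_{h+1}\le\bar\mu_h+4\epsilon\le\mu_{(j)}+4\epsilon .$$
So we output $q_{h+1}$, at no further cost.

*Steep scales.* Let $0=h_1<h_2<\cdots$ be the remaining scales in $\{0,\dots,h^*\}$. If scale $h_u$ contains windows, we answer all of them by one count. It uses $k=k_{h_u}$, $\Lambda=L+3+2\ln u$, and $d$ equal to one third of the smallest window size at that scale. Then $\psi\lesssim(1+\ln u)\kappa$.

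For $u$ below a large constant $u_0$, we use Lemma 3. For $u\ge u_0$, we use Lemma 4 with
$$\ell=\lfloor u/10\rfloor,\qquad y=q_{h_u-1}-\epsilon\in[\bar\mu_{h_u-1}-2\epsilon,\ \bar\mu_{h_u}].$$

We check the hypotheses of Lemma 4. For $v\ge2$, scale $h_v$ is not flat, so
$$\bar\mu_{h_{v+3}-1}\ge\bar\mu_{h_v+2}>\bar\mu_{h_v-1}+\epsilon .$$
Take $v=u-3(\ell+2)$, which is at least $u/2$ for large $u_0$, and iterate this inequality $\ell+2$ times. We obtain $\bar\mu_{h_v-1}<y-\ell\epsilon$. Hence $\ell\epsilon\le1$, and fewer than $k_{h_v-1}$ arms have mean at least $y-\ell\epsilon$. Since $h_v\ge v-1$, we also have $k\le k_{h_v-1}\le2^{3-v}N\le N/\ell^4$ for large $u_0$.

The steep scales therefore cost
$$\lesssim\frac{N\kappa}{\epsilon^2}\sum_{u\ge1}\frac{1+\ln u}{u^{3/2}}\lesssim\frac{N\kappa}{\epsilon^2}$$
pulls. They fail with probability at most $2e^{-3}\delta\sum_uu^{-2}<0.17\delta$. ∎

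### A.3 Proof of Theorem 3

We show that Algorithm 2, as written, returns arms whose means are $9\epsilon$-close to their windows.

Each window queried in line 1 lies in an interval $I$ with $r(I)\ge1$ and has size at least $s(I)/8$. By (1), its value of $\kappa$ is $\lesssim\Phi$. So line 1 costs $\lesssim N\Phi/\epsilon^2$ pulls.

Define the *core* of $W_j$ by deleting $w_j-1$ ranks from each end. With probability at least $1-\delta/2$, for all $j$,
$$\Gamma_j\text{ contains the means in the core of }W_j,\quad\text{and every point of }\Gamma_j\text{ is }2\epsilon\text{-close to }W_j.\tag{7}$$

Draw the averages $X_0,\dots,X_J$ of all arms in advance. Say that stage $g$ *errs* for arm $a$ if $|X_g-\mu_a|>\alpha_g$. This has probability at most
$$2\exp\big(-2t_g(g+1)^{-4}-2t_g(J+1)^{-2}\big).\tag{8}$$
The ratio $2^{g+1}/(g+1)^4$ is always at least $1/21$ and eventually grows exponentially. So, for large $D$,
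$$\sum_{g\ge0}2t_g\exp\big(-2t_g(g+1)^{-4}\big)\le e^{-t/30}.\tag{9}$$
Call an arm *clean* if it is examined and none of its stages errs. Arms are clean independently, each with probability at least $p(1-e^{-t/30})\ge1-e^{-\theta}$, where $\theta=D\Phi/30$.

**Claim 4.** *With probability at least $1-\delta/10$, every interval $I$ with $r(I)\ge1$ still contains $r(I)$ clean arms after $\lceil s(I)/8\rceil-1$ ranks are deleted from each end.*

**Proof.** Fix $I$, and let $\sigma$ be the largest power of two that is at most $\lceil s/8\rceil$. Then $s/16<\sigma\le s$. Cut the ranks into blocks of length $\sigma$, starting from the end nearer to $I$. Let $I'$ be the union of the full blocks inside the trimmed interval. Fewer than $s/2$ ranks of $I$ are lost, so $|I'|>r-1+s/2$.

If $I'$ has fewer than $r$ clean arms, then more than $s/2$ arms that are not clean precede the $r$-th clean one. Compare this number with a sum of $r$ independent geometric variables with tails $e^{-\theta y}$. The exponential moment at $\theta/2$ bounds the probability by
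$$(1+e^{-\theta/2})^r\,e^{-\theta s/4}\le e^{\Phi s-\theta s/4}\le e^{-160\Phi s}$$
for large $D$. Here we used $r/s\le e^\Phi-1\le\Phi e^\Phi$.

It remains to sum these probabilities. Among intervals with the same nearer end, the same $\sigma$ and the same $I'$, it suffices to consider one of largest demand.

Let $s_0$ be the least slack of an interval with positive demand, and let $\sigma_0$ be its block length. If $\sigma=2^l\sigma_0$, then $\Phi s\ge Ls/s_0\ge2^lL/16$. If $I'$ ends at the $i$-th block, then $b+c\ge i\sigma$, and (1) gives
$$2\Phi s\ge s\ln\Big(1+\frac{b+c}{s^2}\Big)\ge\ln\Big(1+\frac{b+c}s\Big)\ge\frac1{16}\ln(1+i).$$
Hence $e^{-160\Phi s}\le\delta^{2^{l+1}}(1+i)^{-4}$. At most $i$ choices of $I'$ end at the $i$-th block. The total failure probability is therefore at most
$$2\sum_{l\ge0}\delta^{2^{l+1}}\sum_{i\ge1}\frac i{(1+i)^4}\le\frac\delta{10}.\qquad∎$$

**Claim 5.** *If (7) and the event of Claim 4 hold, then every window is filled before line 5.*

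**Proof.** A window that is not open holds an arm that is compatible with no open window. Line 4 changes the contents of open windows only. So a window that is not open never becomes open.

Suppose that some window is empty at the end, and let $\mathcal D$ be the set of windows open at that time. They were open throughout. By (7), a clean arm in the core of a window of $\mathcal D$ passes every stage and is compatible with that window. The window that finally holds this arm is therefore open. Since some window of $\mathcal D$ is empty, the cores of $\mathcal D$ together contain fewer than $|\mathcal D|$ clean arms.

On the other hand, split the union of these cores into maximal intervals. For one such component, let $I$ be the smallest interval containing all windows of $\mathcal D$ whose cores lie in the component. There are at most $r(I)$ such windows, and each has $w_j\le\lceil s(I)/8\rceil$. So the component contains the trimmed interval of Claim 4, and hence at least $r(I)$ clean arms. Summing over the components gives at least $|\mathcal D|$ clean arms, a contradiction. ∎

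**Correctness.** Put $n=pN$. Since $N\Phi\ge L$, we have $n\ge\min\{N,DL\}$. The probability that some examined arm has $|X_J-\mu_a|>\epsilon$ is at most $2ne^{-2t_J}\le2\delta^2\le\delta/10$.

Outside this event, an arm compatible with $W_j$ has its mean within $\rho_J+\epsilon\le7\epsilon$ of $\Gamma_j$. By (7), that mean is $9\epsilon$-close to $W_j$. Together with Claims 4 and 5, this bounds the error probability by $0.7\delta$.

**Expected number of pulls.** The following bounds hold whatever line 1 returns. Let $n'$ be the number of examined arms, so that $\mathbb En'=n$. Let $F$ be the sum of $t_g$ over all examined arms and all their erring stages $g$.

Suppose an arm passes stage $g-1$, and neither stage $g-1$ nor stage $g$ errs. Then
$$\operatorname{dist}(X_g,U)\le\rho_{g-1}+\alpha_{g-1}+\alpha_g=\rho_g,$$
so it also passes stage $g$. An arm rejected at a stage $g\ge1$ costs $\lesssim t_g/\epsilon^2$ pulls, which can therefore be charged to $F$. At most $R$ arms are accepted. So the number of pulls after line 1 is
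$$\lesssim\epsilon^{-2}\big(n't+Rt_J+F\big).\tag{10}$$

We have $nt\lesssim N\Phi$. Using $R\le N$ and $R\ln(n/R)\le n$, we also have
$$Rt_J\le Rt+2R\ln(n/\delta)\le Rt+2R\ln(R/\delta)+2n\lesssim H .$$

Let $\lambda=(J+1)^{-2}$. By (8), (9) and the inequality $e^{\lambda t_g}-1\le\lambda t_ge^{\lambda t_g}$,
$$\mathbb E\big[e^{\lambda F}\mid\text{the set of examined arms}\big]\le e^{\lambda n'}.\tag{11}$$
Jensen's inequality gives $\mathbb EF\le n$. So (10) has expectation $\lesssim H/\epsilon^2$.

**Fixed budget.** We have $n'\le2n$ outside probability $\delta/10$. This is certain if $p=1$, and otherwise follows from $n\ge DL$. By (11), outside probability $\delta/20$,
$$F\le n'+(J+1)^2(L+3).$$
Since $t\ge\max\{1,L/N\}$, the definition of $J$ gives $2^J\le2\min\{L,N\}\,(1+\ln n/L)$. Using $\ln^2(1+x)\le x$, we get
$$(J+1)^2L\lesssim L\ln^2\min\{L,N\}+\ln n .$$
Thus the total number of pulls is $\lesssim\epsilon^{-2}(H+L\ln^2\min\{L,N\})$ outside probability $0.15\delta$. Cutting the algorithm off at this budget keeps its error probability below $\delta$. The matching lower bounds are given by Theorem 1. ∎
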